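# On the Three-layer Rate Bound for Gradient Flow on Linear Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Min, Vidal and Mallada that bounds the convergence rate of gradient flow on a three-layer linear model, under arbitrary initialization, by a function of its *imbalance matrices*. The proof rests on one observation: each moment $z^TA^kz$ is a polynomial with nonnegative coefficients in the eigenvalues of $A$ and their *drops* under the update $A\mapsto A-zz^T$. Weyl's inequality bounds these variables from below, and substituting the bounds gives the theorem. The identity behind this observation also shows that the bound is optimal, and extends it to models of any depth with balanced interior layers.

## 1. Introduction

Multi-layer linear models are among the simplest non-convex training problems on which gradient flow can reach a global minimum exponentially fast. Their analysis outside the kernel regime relies on a conservation law: the imbalance, which is the difference between the Gram matrices of adjacent layers, does not change during training (Arora et al., 2018; Du et al., 2018).

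The analyses under *structured initialization* restrict the imbalance. They take it to be zero (Arora et al., 2018), a multiple of the identity (Tarmoun et al., 2021), or semi-definite with at most one change of sign along the layers (Min et al., 2023, Theorem 3). Al Mamun et al. (2027) prove that the imbalance bound in the last case is optimal at every depth.

The analyses under *general initialization* make no such restriction. Min et al. (2022) treat two layers. For three layers, the main theorem of Min et al. (2023, Theorem 2) gives an explicit rate for every pair of imbalance matrices. Its proof, together with that of its optimality, uses seven lemmas and the converse of Weyl's inequality (Wang & Zheng, 2019). Al Mamun et al. (2027, Eq. (12)) rewrite this rate as a sum of nonnegative terms in order to study Gaussian initialization, but they quote the theorem itself. We know of no proof other than the original one.

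**Our contribution**: We show that the quantities to be bounded have the same polynomial form as the rate, so the two can be compared variable by variable. In detail:

- We prove the three-layer theorem, for all weights and all widths, from one determinant identity and Weyl's inequality. Lemma 1 and the proof of Theorem 1 contain the whole argument.
- We prove its optimality from the same identity, without quoting any inverse eigenvalue theorem.
- For deep models, we extend the optimal bound to balanced interior layers. We also reprove Theorem 3 of Min et al. (2023), using one AM–GM step in place of its calculus argument and adding a missing hypothesis.

**Notations**: Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order, and are set to zero when $i$ exceeds their number. We put $\lambda_i=+\infty$ for $i\le0$, and $[x]_+=\max\{x,0\}$. We use Weyl's inequality (Horn & Johnson, 2012, Theorem 4.3.1) in the following form. If $A,B$ are symmetric of order $h$, and $A-B\succeq0$ has rank at most $r$, then

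$$\lambda_i(B)\le\lambda_i(A)\le\lambda_{i-r}(B),\qquad 1\le i\le h. \tag{1}$$

## 2. Overview of the Analysis

We recall the setting of Min et al. (2023). Let $W_l\in\mathbb R^{h_{l-1}\times h_l}$ for $l=1,\dots,L$, with $L\ge2$, $h_0=n$ and $h_L=m$. The loss is $\mathcal L=f(W)$, where $W=W_1\cdots W_L$.

**Assumption 1.** *The function $f$ is differentiable, has infimum $f^*$, and satisfies $\|\nabla f(W)\|_F^2\ge\gamma(f(W)-f^*)$ for some $\gamma>0$ and all $W$.*

Write $P_l=W_1\cdots W_{l-1}$ and $Q_l=W_{l+1}\cdots W_L$, with empty products equal to the identity. Define the imbalance matrices and an operator on $\mathbb R^{n\times m}$ by

$$D_l=W_l^TW_l-W_{l+1}W_{l+1}^T,\qquad \mathcal TE=\sum_{l=1}^LP_lP_l^T\,E\,Q_l^TQ_l .$$

With $G=\nabla f(W)$, gradient flow reads $\dot W_l=-P_l^TGQ_l^T$. It gives $W_l^T\dot W_l=\dot W_{l+1}W_{l+1}^T$, so every $D_l$ is constant. It also gives $\dot{\mathcal L}=-\langle G,\mathcal TG\rangle_F$. Hence, if $\lambda_{\min}(\mathcal T)\ge\alpha\ge0$ for all weights with the initial imbalance, Grönwall's inequality yields

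$$\mathcal L(t)-f^*\le e^{-\alpha\gamma t}(\mathcal L(0)-f^*). \tag{2}$$

Each summand of $\mathcal T$ is a Kronecker product of positive semi-definite matrices, so

$$\lambda_{\min}(\mathcal T)\ \ge\ g:=\sum_{l=1}^L\lambda_{\min}(P_lP_l^T)\,\lambda_{\min}(Q_l^TQ_l). \tag{3}$$

**Key challenge**: For $L=3$, we must bound $\|z\|^2$ and $z^TAz$ from below, where $A=W_2W_2^T$ and $z=W_1^Tx$ for a unit vector $x$. The second quantity depends on how $z$ is aligned with $A$, whereas Weyl's inequality concerns only eigenvalues. We therefore express both quantities as monotone functions of spectral data.

## 3. Lessons from Rank-one Updates

**Definition 1.** *For $a,\eta\in\mathbb R^h$, define $p_k(a,\eta)$ by the expansion, for large $s$,*

$$\prod_{i=1}^h\Big(1+\frac{\eta_i}{s-a_i}\Big)=\prod_{i=1}^h\Big(1+\frac{\eta_i}{s}+\frac{\eta_ia_i}{s^2}+\cdots\Big)=\sum_{k\ge0}\frac{p_k(a,\eta)}{s^k}.$$

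Every $p_k$ is a polynomial with nonnegative coefficients, so it is nondecreasing in each variable when $a,\eta\ge0$. Three layers require only

$$p_0=1,\qquad p_1=\sum_i\eta_i,\qquad p_2=\sum_ia_i\eta_i+\sum_{i<j}\eta_i\eta_j .$$

**Lemma 1.** *Let $A$ be symmetric of order $h$ and let $z\in\mathbb R^h$. Put $a_i=\lambda_i(A)$, and define the drops $\eta_i=a_i-\lambda_i(A-zz^T)$. Then $z^TA^{k-1}z=p_k(a,\eta)$ for all $k\ge1$.*

*Proof.* Since $\det(I+uv^T)=1+v^Tu$,

$$1+z^T(sI-A)^{-1}z=\frac{\det(sI-A+zz^T)}{\det(sI-A)}=\prod_{i=1}^h\Big(1+\frac{\eta_i}{s-a_i}\Big). \tag{4}$$

Expand $(sI-A)^{-1}=\sum_{k\ge1}A^{k-1}s^{-k}$ and compare coefficients. □

Identity (4) is classical. It underlies the secular equation for rank-one updates (Golub, 1973) and is a finite form of the Markov–Krein correspondence (Kerov, 1998).

## 4. Rate Bounds for Multi-layer Linear Models

### 4.1. Three-layer Model

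Let $L=3$, and write

$$D_{21}=W_2W_2^T-W_1^TW_1,\qquad D_{23}=W_2^TW_2-W_3W_3^T .$$

**Definition 2.** *Let $\bar d_i=\max\{\lambda_i(D_{21}),\lambda_i(D_{23}),0\}$ for $i\ge1$, and*

$$\delta_i=[\bar d_i-\lambda_{i+1-n}(D_{21})]_+\quad(i\le h_1),\qquad \varepsilon_i=[\bar d_i-\lambda_{i+1-m}(D_{23})]_+\quad(i\le h_2).$$

*Set*

$$\Delta_{21}=\sum_i\delta_i,\qquad \Delta_{21}^{(2)}=\sum_i\big(\bar d_i^{\,2}-(\bar d_i-\delta_i)^2\big),$$

*and define $\Delta_{23},\Delta_{23}^{(2)}$ in the same way from $\varepsilon$.*

These are exactly the quantities of Min et al. (2023, Definition 2). Their diagonal matrices $\bar D_{h_1}$ and $\bar D_{h_1}\wedge_nD_{21}$ have entries $\bar d_i$ and $\min\{\bar d_i,\lambda_{i+1-n}(D_{21})\}=\bar d_i-\delta_i$. Expanding the squares, as in Al Mamun et al. (2027, Eq. (12)), gives

$$\Delta_{21}=p_1(\bar d,\delta),\qquad \tfrac12\big(\Delta_{21}^{(2)}+\Delta_{21}^2\big)=p_2(\bar d,\delta), \tag{5}$$

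and likewise for $\varepsilon$. Here $\bar d$ is truncated to the length of the second argument.

**Theorem 1** (Min et al., 2023, Theorem 2)**.** *For all weights $W_1,W_2,W_3$,*

$$\lambda_{\min}(\mathcal T)\ge g\ge\Delta^*:=\tfrac12\big(\Delta_{21}^{(2)}+\Delta_{21}^2\big)+\Delta_{21}\Delta_{23}+\tfrac12\big(\Delta_{23}^{(2)}+\Delta_{23}^2\big).$$

*Proof.* Fix a unit vector $x\in\mathbb R^n$, and take $A=W_2W_2^T$ and $z=W_1^Tx$ in Lemma 1. Since $W_2W_2^T\succeq D_{21}$ and $W_2^TW_2\succeq D_{23}$, the eigenvalues satisfy

$$a_i=\sigma_i^2(W_2)\ge\bar d_i\ge0. \tag{6}$$

The matrix $(A-zz^T)-D_{21}=W_1^T(I-xx^T)W_1$ is positive semi-definite of rank at most $n-1$. By (1), $\lambda_i(A-zz^T)$ is at most $\lambda_{i+1-n}(D_{21})$, and it is also at most $a_i$. Thus the drops satisfy

$$\eta_i\ge[a_i-\lambda_{i+1-n}(D_{21})]_+\ge\delta_i\ge0 .$$

Because $p_k$ has nonnegative coefficients,

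$$x^TW_1A^{k-1}W_1^Tx=p_k(a,\eta)\ge p_k(\bar d,\delta). \tag{7}$$

By (5), the cases $k=1,2$ say that

$$W_1W_1^T\succeq\Delta_{21}I,\qquad W_1W_2W_2^TW_1^T\succeq\tfrac12\big(\Delta_{21}^{(2)}+\Delta_{21}^2\big)I .$$

Passing to the weights $(W_3^T,W_2^T,W_1^T)$ exchanges $(n,D_{21})$ with $(m,D_{23})$, so also

$$W_3^TW_3\succeq\Delta_{23}I,\qquad W_3^TW_2^TW_2W_3\succeq\tfrac12\big(\Delta_{23}^{(2)}+\Delta_{23}^2\big)I .$$

All four bounds are nonnegative. Inserting them into (3) proves the theorem. □

Conservation of the imbalance turns this into a convergence rate.

**Corollary 1.** *For $L=3$ and $f$ satisfying Assumption 1, gradient flow from any initialization obeys (2) with $\alpha=\Delta^*$.*

Min et al. (2023, Theorem G.2) also show that $\Delta^*$ is the minimum of $g$ at fixed imbalance. In Appendix A we recover this, for both $g$ and $\lambda_{\min}(\mathcal T)$, by reading (4) from right to left.

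**Theorem 2.** *Given any three-layer weights, there are weights of the same sizes and with the same imbalance matrices for which $\lambda_{\min}(\mathcal T)=g=\Delta^*$.*

Two remarks relate these proofs to the original one.

**Ideas retained**: Inequalities (3) and (6) come from Min et al. (2023), as does the idea of splitting off one direction $x$ before applying Weyl's inequality. The spectra $\bar d$ and $\bar d-\delta$ in the extremal construction are theirs too.

**Comparison with prior work**: The original proof estimates the terms of

$$2z^TAz=\operatorname{tr}(A^2)-\operatorname{tr}\big((A-zz^T)^2\big)+\|z\|^4 .$$

The matrix $A-zz^T$ may have a negative eigenvalue, so upper bounds on its eigenvalues cannot simply be squared. That eigenvalue is isolated, and its contribution is offset against the quartic term. The resulting bound still depends on $W_2$, which a second round of estimates removes.

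The trace identity carries the same information as the case $k=2$ of Lemma 1. In the variables $(a,\eta)$, however, there is no cancellation to control, and both stages disappear. Table 1 lists the replacements.

*Table 1.* Steps in the two proofs.

| Task | Min et al. (2023, Appendix G) | This paper |
|---|---|---|
| Bound $z^Tz$ | Lemma G.6, first part | (7) |
| Bound $z^TAz$ | Separate argument, (G.21)–(G.24) | (7) |
| Treat the negative eigenvalue | Compensation estimate after (G.24) | Not needed |
| Remove the dependence on $W_2$ | Three further comparisons, from (G.10) on | (7) |
| Attain the bound | Lemmas G.4, G.5, G.7, G.8, using Wang & Zheng (2019) | (4) and the chain (8) |

### 4.2. Deep Linear Models

Inequality (7) holds for every $k$, although three layers use only $k\le2$. The remaining cases give an optimal bound at any depth, with no condition on the first and last layers.

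**Corollary 2.** *Let $L\ge3$ and $D_l=0$ for $2\le l\le L-2$. Define $\bar d,\delta,\varepsilon$ as in Definition 2, with $(-D_1,D_{L-1},h_{L-1})$ in place of $(D_{21},D_{23},h_2)$. Then*

$$\lambda_{\min}(\mathcal T)\ge\sum_{l=1}^Lp_{l-1}(\bar d,\delta)\,p_{L-l}(\bar d,\varepsilon),$$

*and equality holds for some weights with the same imbalance matrices.*

For completeness we also treat the deep bounds of Min et al. (2023), which are independent of Theorem 1.

**Definition 3.** *The weights are **unimodal** with index $l^*$ if $D_l\succeq0$ for $l<l^*$ and $D_l\preceq0$ for $l\ge l^*$. Their cumulative imbalances, indexed here by layer, are*

$$\beta_l=\sum_{j=l}^{l^*-1}\lambda_n(D_j)\quad(l<l^*),\qquad \beta_l=\sum_{j=l^*}^{l-1}\lambda_m(-D_j)\quad(l>l^*).$$

*We write $\Pi=\prod_{l\ne l^*}\beta_l$. The imbalance is **homogeneous** if moreover $D_l=d_lI$ for scalars $d_l$.*

**Theorem 3** (Min et al., 2023, Theorem 3)**.** *Unimodal weights satisfy $\lambda_{\min}(\mathcal T)\ge\Pi$. If their imbalance is homogeneous and $n=m$, then*

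$$\lambda_{\min}(\mathcal T)\ge\sqrt{\Pi^2+\big(L\,\sigma_n^{2-2/L}(W)\big)^2}.$$

Both results are proved in Appendix B.

**Effect of unequal dimensions**: The second bound was originally stated for all $n,m$, with $\sigma_{\min\{n,m\}}(W)$. It fails in that generality. For $L=2$, $W_1=(1,0)^T$ and $W_2=1$, we have $D_1=0$ and $\mathcal T=\operatorname{diag}(2,1)$, while the bound would equal $2$.

## 5. Conclusion and Discussion

The three-layer bound is the monotonicity of two polynomials in the eigenvalues and drops of a rank-one update. It is optimal because all these variables can reach their lower bounds at once. The argument extends to deep models with balanced interior layers, whose partial products are governed by the powers of one matrix. That structure is lost under arbitrary interior imbalance, and we do not know the optimal bound in that case.

## A. Proof of Optimality for the Three-layer Model

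The next lemma is classical (Horn & Johnson, 2012, Theorem 4.3.26). We include the standard partial-fraction proof, since it follows directly from (4).

**Lemma A.1.** *If a symmetric matrix $A$ has eigenvalues $a_i$, and $a_1\ge c_1\ge a_2\ge\dots\ge a_h\ge c_h$, then $A-zz^T$ has eigenvalues $c_i$ for some $z$.*

*Proof.* Let $R(s)=\prod_i(s-c_i)/(s-a_i)$. Cancel pairs of equal neighbors in the alternating list until a strict list $a_1'>c_1'>a_2'>c_2'>\cdots$ remains, possibly empty. Then

$$R(s)=1+\sum_i\frac{\rho_i}{s-a_i'},\qquad \rho_i=(a_i'-c_i')\prod_{j\ne i}\frac{a_i'-c_j'}{a_i'-a_j'} .$$

Each $\rho_i$ is positive, because $a_j'$ and $c_j'$ lie on the same side of $a_i'$. Take $z=\sum_i\sqrt{\rho_i}\,v_i$, where $v_i$ is a unit eigenvector of $A$ for $a_i'$. The left side of (4) is then $R(s)$, so $\det(sI-A+zz^T)=\prod_i(s-c_i)$. □

*Proof of Theorem 2.* By (6), $\bar d_i=0$ for $i>\min\{h_1,h_2\}$. Let $\Sigma$ be the $h_1\times h_2$ diagonal matrix with entries $\sqrt{\bar d_i}$. Both $\Sigma\Sigma^T$ and $\Sigma^T\Sigma$ then have $i$-th eigenvalue $\bar d_i$.

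Put $b_i=\lambda_i(D_{21})$. Applying (6) and (1) to the given weights shows that $b_i\le\bar d_i\le\sigma_i^2(W_2)\le b_{i-n}$ for $1\le i\le h_1$. Hence the lists

$$c_i^{(k)}=\min\{\bar d_i,\ b_{i+k-n}\},\qquad 1\le i\le h_1,\quad 0\le k\le n, \tag{8}$$

satisfy $c^{(0)}=\bar d$, $c^{(1)}=\bar d-\delta$ and $c^{(n)}=b$. Consecutive lists interlace, $c_i^{(k)}\ge c_i^{(k+1)}\ge c_{i+1}^{(k)}$, because $\bar d$ and $b$ are nonincreasing.

Starting from $\Sigma\Sigma^T$, apply Lemma A.1 along this chain, and let the $n$ resulting vectors be the rows of $Z$. Then $\Sigma\Sigma^T-Z^TZ$ has eigenvalues $b$, so it equals $U^TD_{21}U$ for an orthogonal $U$. The first vector $z=Z^Te_1$ produces drops exactly $\delta$ in $\Sigma\Sigma^T$.

In the same way we obtain $Y\in\mathbb R^{h_2\times m}$ and an orthogonal $V$ with $\Sigma^T\Sigma-YY^T=V^TD_{23}V$, such that $y=Ye_1$ produces drops exactly $\varepsilon$ in $\Sigma^T\Sigma$.

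The weights $(ZU^T,\ U\Sigma V^T,\ VY)$ have imbalance matrices $(D_{21},D_{23})$. For these weights and $E=e_1e_1^T\in\mathbb R^{n\times m}$, Lemma 1 and (5) give

$$\langle E,\mathcal TE\rangle_F=z^T\Sigma\Sigma^Tz+\|z\|^2\|y\|^2+y^T\Sigma^T\Sigma y=\Delta^* .$$

Thus $\lambda_{\min}(\mathcal T)\le\Delta^*$, and equality holds throughout Theorem 1. □

## B. Proofs for Deep Models

### B.1. Balanced Interior Layers

*Proof of Corollary 2.* Theorems 1 and 2 cover $L=3$, so let $L\ge4$. For $2\le j\le L-2$ and $k\geq0$, the condition $D_j=0$ gives

$$W_j(W_{j+1}W_{j+1}^T)^kW_j^T=(W_jW_j^T)^{k+1}.$$

Therefore $P_lP_l^T=W_1A^{l-2}W_1^T$ for $l\ge2$, where $A=W_2W_2^T$. The interior layers share their nonzero singular values, so (6) remains valid, and with it (7). Thus $P_lP_l^T\succeq p_{l-1}(\bar d,\delta)I$ for all $l$. By symmetry $Q_l^TQ_l\succeq p_{L-l}(\bar d,\varepsilon)I$, and (3) gives the bound.

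For equality, note that $\bar d_i=0$ when $i>\min\{h_1,\dots,h_{L-1}\}$. Let $\Sigma_l$ be the $h_{l-1}\times h_l$ diagonal matrix with entries $\sqrt{\bar d_i}$. Construct $Z,U$ from $\Sigma_2\Sigma_2^T$ and $Y,V$ from $\Sigma_{L-1}^T\Sigma_{L-1}$ as in Appendix A. The weights

$$(ZU^T,\ U\Sigma_2,\ \Sigma_3,\ \dots,\ \Sigma_{L-2},\ \Sigma_{L-1}V^T,\ VY)$$

have the prescribed imbalance. By Lemma 1, the $l$-th term of $\langle E,\mathcal TE\rangle_F$ at $E=e_1e_1^T$ equals $p_{l-1}(\bar d,\delta)\,p_{L-l}(\bar d,\varepsilon)$. □

### B.2. Unimodal Weights

The reduction to subspaces of dimension $n$ follows Min et al. (2023, Appendix I); see also Al Mamun et al. (2027, Section IV). Our last step replaces the proof of Lemma I.2 in Min et al. (2023), which uses the inverse function theorem, an integral estimate and a limit.

*Proof of Theorem 3.* Let $R_l$ be the row space of $W_l$, and let $R_0=\mathbb R^n$. For $l<l^*$, both summands in

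$$W_l^TW_l=W_{l+1}W_{l+1}^T+D_l \tag{9}$$

are positive semi-definite, so the column spaces of $W_{l+1}$ and $D_l$ lie in $R_l$. In particular, $n\ge\operatorname{rank}W_1\ge\dots\ge\operatorname{rank}W_{l^*}$. Symmetrically, for $l^*\le l<L$ the space $R_l$ lies in the column space of $W_{l+1}$, and $\operatorname{rank}W_{l^*}\le\dots\le\operatorname{rank}W_L\le m$.

**First bound**: We may assume $\Pi>0$. If $l^*>1$, then $\operatorname{rank}D_{l^*-1}\ge n$. So for every $l<l^*$ we have $\dim R_l=n$, and $W_l$ has column space $R_{l-1}$. Taking least eigenvalues of (9) on $R_l$ gives

$$\sigma_n^2(W_l)\ge\sigma_n^2(W_{l+1})+\lambda_n(D_l),$$

and hence $\sigma_n^2(W_l)\ge\beta_l$. Thus $W_l^T:R_{l-1}\to R_l$ multiplies squared lengths by at least $\beta_l$, and $P_{l^*}P_{l^*}^T\succeq\big(\prod_{l<l^*}\beta_l\big)I$. This inequality is trivial if $l^*=1$. By symmetry $Q_{l^*}^TQ_{l^*}\succeq\big(\prod_{l>l^*}\beta_l\big)I$, so the term $l=l^*$ in (3) is at least $\Pi$.

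**Second bound**: By the first bound we may assume that $W$ is invertible. Every layer then has rank exactly $n$, so $R_l$ equals the column space of $W_{l+1}$. Restricting the hidden layers to these spaces changes none of $W$, $\mathcal T$ and $d_l$. We may therefore take every $W_l$ to be an invertible $n\times n$ matrix.

Put $\tau_l=\sigma_n^2(W_l)$. Homogeneity gives $\tau_l-\tau_{l+1}=d_l$, so $\tau_l=\tau_{l^*}+\beta_l$ for $l\ne l^*$. The map $W_l^T$ sends a $\tau_l$-eigenvector of $W_lW_l^T$ to a $\tau_{l+1}$-eigenvector of $W_{l+1}W_{l+1}^T$, and multiplies its squared length by $\tau_l$. Following one such vector through all layers shows that $\sigma_n^2(W)\le\prod_l\tau_l$.

Let $q_l=\prod_{i\ne l}\tau_i$, so that $\lambda_{\min}(\mathcal T)\ge\sum_lq_l$ by (3). Fix any $j\ne l^*$. Then

$$q_{l^*}-q_j=\beta_j\prod_{i\ne j,l^*}\tau_i\ge\Pi\ge0 .$$

Expand $(\sum_lq_l)^2$ into $L^2$ terms. Subtracting $(q_{l^*}-q_j)^2$ replaces the terms $q_{l^*}^2$ and $q_j^2$ by two copies of $q_{l^*}q_j$. This preserves both the number of terms and their product. By AM–GM,

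$$\lambda_{\min}(\mathcal T)^2-\Pi^2\ \ge\ \Big(\sum_lq_l\Big)^2-(q_{l^*}-q_j)^2\ \ge\ L^2\Big(\prod_lq_l\Big)^{2/L}\ \ge\ L^2\sigma_n^{4-4/L}(W),$$

where the last step uses $\prod_lq_l=(\prod_l\tau_l)^{L-1}$. □
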